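\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\newtheorem{cor}[theor]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zs}{\mathcal{Z}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bO}{\boldsymbol{\Omega}}

\begin{document}

\title{The price of dimension in nonparametric checks for quantile regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the power of lack-of-fit tests for a linear quantile
regression depends on the number $q$ of covariates, when the $n$ design
points can be chosen and power is required uniformly over the alternatives.
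We propose a sign test that is valid in finite samples. For Gaussian
covariates, and for standard independent ones, it detects every departure
of size $C/\sqrt n$ in truncated $L_1$ distance, with $C$ free of $q$ and
with no smoothness or sparsity condition. For the least favorable covariate
distribution on a ball, the minimax rate is exactly of order
$\min\{1,\log q/\sqrt n\}$, for all $n$ and $q$. A sample size of order
$\log^2q$ is thus necessary and sufficient to check a model with $q+1$
parameters. On other convex regions the price can be a power of $q$.
\end{abstract}

\section{Introduction}

Linear quantile regression (Koenker and Bassett, 1978) describes one
conditional quantile of a response and leaves the rest of its distribution
free. It is often used with many covariates, which is when linearity is
hardest to assess.

Available checks smooth the signs of the residuals (Zheng, 1998; Horowitz
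and Spokoiny, 2002), cumulate them (He and Zhu, 2003), or use projections of
the covariates (Conde-Amboage et al., 2015). Dong et al.\ (2019) allow for
sparse high-dimensional models. Maistre, Lavergne and Patilea (2014) smooth
along a single covariate, with bandwidth $h$, and detect a departure
$r_n\delta(\cdot)$ as soon as $r_n^2nh^{1/2}\to\infty$. This rate does not
involve the number $q$ of covariates, but both $q$ and $\delta$ are fixed in
their analysis. One would like a stronger guarantee, namely a sample size
that suffices for all departures of a given size, whatever $q$. A random
sample cannot provide it. The minimax rate against departures with $s>q/4$
derivatives is $n^{-2s/(4s+q)}$ (Guerre and Lavergne, 2002; Ingster and
Sapatinas, 2009), and for $n\le q+1$ a linear model interpolates any sample
in general position.

In this paper the statistician chooses the design points, as in a physical
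or computer experiment. We find three regimes. First, for Gaussian
covariates and for standard independent ones, continuous or discrete, the
dimension has no price: all departures of size $C/\sqrt n$ are detected,
even if $q$ is far larger than $n$. Second, and this is our main result, if
the covariates have an arbitrary distribution on a ball, the worst-case
price is exactly a factor $\log q$. The upper and lower bounds match up to
constants for all $n$ and $q$. Third, there are convex regions where the
price is at least $q^{1/4}$. Our tests control the level with no condition
on the errors, and never estimate the model.

Optimal designs for lack of fit have been studied for models of fixed
dimension, see Wiens (1991) and Bischoff and Miller (2006). Closer to our
approach is the linearity test of Blum, Luby and Rubinfeld (1993), which
examines a few dependent points at a time. Fleming and Yoshida (2020), Arora
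et al.\ (2023) and Arora, Kelman and Meir (2024) give versions on $\R^q$
that use a number of exact function values independent of $q$. In the
approximate versions of the last two papers, the ratio of the detected error
to the tolerated error grows with $q$. With noisy responses this ratio
governs the sample size, and controlling it is our main task. The way we
spread replications over several scales is standard in that literature, see
Diakonikolas and Kane (2016). We also borrow projection arguments from the
theory of Fisher information (Stam, 1959; Johnson and Barron, 2004). The
logarithm has its origin in twisted sums of Hilbert spaces. Our upper bound
is modeled on the dyadic argument of Enflo, Lindenstrauss and Pisier (1975),
and our least favorable alternatives on the map of Kalton and Peck (1979).
Brudnyi and Kalton (2000) use related ideas for uniform approximation on
convex bodies.

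Section 2 describes the test and gives its level and power. Section 3 states
the lower bounds. The remaining proofs are in Section 4.

\section{Lack-of-Fit Test with Many Covariates}

\subsection{Principle and Test}

Let $\Zs\subset\R^q$ be the region where responses can be observed, and let
$Z$ have a given distribution $\mu$ on $\Zs$, which describes the population
where the model is to be used. The response at $z$ has distribution function
$F(\cdot\mid z)$ and quantile $Q(z)=\inf\{y:F(y\mid z)\ge\tau\}$, where
$0<\tau<1$. A \emph{design} is a random element $(Z_1,\dots,Z_n)$ of $\Zs^n$
whose law may depend on $\mu$ but not on $F$. Given the design, the
$Y_i\sim F(\cdot\mid Z_i)$ are independent. The model $\Gs$ is a
finite-dimensional vector space of $\mu$-square integrable functions. In the
\emph{linear model}, $\Gs$ consists of the affine functions. We test
\[
H_0:\ \exists\,g\in\Gs:\quad F(g(z)-\mid z)\le\tau\le F(g(z)\mid z)
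\quad\text{for all }z\in\Zs .
\]
For $r\ge1$ write $\|U\|_r=(\E|U|^r)^{1/r}$ and $[U]_r=\|\min(|U|,1)\|_r$.
Lack of fit is measured by
\[
d_r(Q)=\inf_{g\in\Gs}\,[Q(Z)-g(Z)]_r .
\]
The truncation is needed because no test can see a huge departure on a
negligible set.

A \emph{contrast} is a random linear form $\Delta f=\sum_{l=1}^mc_lf(X_l)$,
with random points $X_l\in\Zs$ and random coefficients not all zero, that
almost surely vanishes on $\Gs$. The basic example for the linear model is
the \emph{parallelogram} of $\mu$. Draw $X_1,X_2$ independently from $\mu$,
let $(X_3,X_4)$ be a conditionally independent copy of $(X_1,X_2)$ given
$X_1+X_2$, and set
\[
\Delta f=f(X_1)+f(X_2)-f(X_3)-f(X_4).
\]
Call a contrast \emph{regular}, with constants $\gamma>0$ and $s\in[1,2)$, if
\begin{itemize}
\item[(R1)] the $c_l$ are fixed signs, and each $X_l$ has law $\mu$;
\item[(R2)] $\E(\Delta f)^2\ge\gamma\,\E f^2(Z)$ for all $f$ orthogonal to
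$\Gs$ in $L_2(\mu)$;
\item[(R3)] $\E[f(X_l)f(X_{l'})]\le\|f(Z)\|_s^2$ for all $f\ge0$ and all
$l\ne l'$ with $c_l=c_{l'}$.
\end{itemize}
The parallelogram always satisfies (R1), and (R3) with $s=1$. Condition (R2)
is a spectral gap. It concerns second moments, which may be infinite for $Q$
and which signs cannot estimate. The following lemma turns it into a bound
that we can use.

\begin{lem}\label{key}
If $\Delta$ is regular, there is a constant $C$ depending only on
$(m,\gamma,s)$ such that $d_r(f)\le C\,[\Delta f]_r$ for every measurable
$f$ and every $r\in[1,2]$.
\end{lem}

\begin{proof}
Both sides are continuous under convergence of $f$ in $\mu$-probability, so
we may take $f$ bounded. Fix $e>[\Delta f]_r$, and define
\[
\delta=2/s-1,\qquad \eta=\{\sqrt\gamma/(6m^3)\}^{1/\delta},\qquad
t=\{32/(\gamma\eta^2)\}^{1/r}e .
\]
We show that $d_r^r(f)\le(1+\eta^2)t^r$, and may assume $t\le1$. Let
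$\theta$ be the odd function equal to
$\min\{y,\,t^{1-r/2}y^{r/2},\,t^{1-r/2}\}$ for $y\ge0$. It is nondecreasing,
1-Lipschitz, concave on $\R_+$, and equal to the identity on $[-t,t]$. In
particular it is subadditive on $\R_+$, and
$|\theta(a)-\theta(b)|\le2\theta(|a-b|)$. For at most $m$ reals $v_l$,
\begin{equation}\label{almost}
\Big|\sum_l\theta(v_l)-\theta\Big(\sum_lv_l\Big)\Big|
\le3(m/t)^\delta\sum_{l<l'}|\theta(v_l)\theta(v_{l'})|^{1/s}.
\end{equation}
Indeed, let $|v_1|$ be the largest. If $|v_1|\le t/m$ the left side is zero.
Otherwise it is at most $3\sum_{l\ge2}|\theta(v_l)|$, where
$|\theta(v_l)|\le|\theta(v_l)\theta(v_1)|^{1/s}|\theta(v_1)|^{-\delta}$ and
$|\theta(v_1)|\ge t/m$.

Let $\Theta(y)=\int_0^y\theta$. For $\lambda\in[0,1]$, the convex coercive
map $g\mapsto\E\Theta(\lambda f(Z)-g(Z))$ has a minimizer $g_\lambda$ in
$\Gs$. Put $u_\lambda=\lambda f-g_\lambda$ and
$x_\lambda=\|\theta(u_\lambda(Z))\|_2$. The first-order condition says that
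$\theta(u_\lambda)$ is orthogonal to $\Gs$. Hence, in $L_2(\mu)$,
\[
\|\theta(u_\lambda)-\theta(u_{\lambda'})\|_2^2
\le\langle\theta(u_\lambda)-\theta(u_{\lambda'}),u_\lambda-u_{\lambda'}\rangle
=(\lambda-\lambda')\langle\theta(u_\lambda)-\theta(u_{\lambda'}),f\rangle .
\]
So $x_\lambda$ is continuous in $\lambda$, and $x_0=0$. Apply (R2) to
$\theta(u_\lambda)$, then (\ref{almost}) to the points of each sign, and
then (R3) to $|\theta(u_\lambda)|^{2/s}$. Since
$\Delta u_\lambda=\lambda\Delta f$, we get
\[
\sqrt\gamma\,x_\lambda\le2\|\theta(\Delta f)\|_2
+3m^3x_\lambda(x_\lambda/t)^\delta .
\]
The first term on the right is at most
$2t(e/t)^{r/2}<\sqrt\gamma\,\eta t/2$. If $x_\lambda=\eta t$, the second
equals $\sqrt\gamma\,\eta t/2$, a contradiction. By continuity
$x_1<\eta t$. The inequality $\min(|y|,1)^r\le t^r+t^{r-2}\theta^2(y)$ now
gives the claim.
\end{proof}

It therefore suffices to check whether $\Delta Q$ is small. Fix
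$\alpha\in(0,1/2)$ and a contrast $\Delta$, regular or not. For each
$i\ge1$ such that
\[
k_i=\lfloor n/(2m\,i^2\,2^i)\rfloor\ge1,
\]
draw $2^i$ copies of $\Delta$, all independent, and observe $k_i$ responses
at each point of each copy. This uses at most $n$ observations. If
$\widehat F_l$ is the empirical distribution function of the responses at
the $l$-th point of a copy, set
\[
I_l=\{y:\widehat F_l(y-)\le\tau+b_i,\ \widehat F_l(y)\ge\tau-b_i\},
\qquad b_i^2=\frac{\log(2m\,4^i/\alpha)}{2k_i}.
\]
This is the interval obtained by inverting a sign test. The test is
\begin{quote}
Reject $H_0$ if $0\notin c_1I_1+\dots+c_mI_m$ for at least one copy.
\end{quote}

\subsection{Behavior Under the Null Hypothesis}

The errors may be heteroscedastic in any way, heavy-tailed or discrete.

\begin{theor}\label{level}
For every contrast, every $n$ and every $F$ satisfying $H_0$, the test
rejects with probability at most $\alpha$.
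\end{theor}

\subsection{Behavior under Alternatives}

To study power, we need the quantile to be identified at each point.

\begin{assumption}\label{dens}
There is $c_0>0$ such that, for all $z\in\Zs$ and $0<t\le1$,
$F(Q(z)+t\mid z)\ge\tau+c_0t$ and $F(Q(z)-t\mid z)\le\tau-c_0t$.
\end{assumption}

This holds if the conditional density is at least $c_0$ within distance one
of the quantile. Nothing beyond measurability is required in $z$.

\begin{theor}\label{free}
Let $\Delta$ be regular and $1\le r<2$. There is a constant $C$ depending
only on $(\alpha,c_0,r,m,\gamma,s)$ such that the test has power at least
$1-\alpha$ whenever Assumption \ref{dens} holds and $d_r(Q)\ge C/\sqrt n$.
\end{theor}

Neither $q$ nor the dimension of $\Gs$ enters this bound. It remains to find
regular contrasts whose constants do not depend on them either. For $\mu$
with finite second moments, let $\gamma(\mu)\in[0,\infty]$ be the best
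constant in (R2) for the parallelogram and the linear model. It is invariant
under invertible affine maps.

\begin{prop}\label{examples}
(a) Suppose $\Var h(Z)\le C_P\,\E|\nabla h(Z)|^2$ for all $C^1$ Lipschitz
$h$. Suppose also that some probability $\nu\le D\mu$ has a density $p$ with
$\sqrt p\in H^1(\R^q)$ and Fisher information matrix at most $J\,I_q$. Then
$\gamma(\mu)\ge2/\{D(1+C_PJ)\}$.

(b) $\gamma(\mu_1\otimes\dots\otimes\mu_k)\ge
\min\{2,\gamma(\mu_1),\dots,\gamma(\mu_k)\}$.

(c) Let the covariates be independent, each standard normal or uniform on
$\{-1,1\}$, and let $\Gs$ be the polynomials of degree at most $d\ge1$. Then
there is a regular contrast whose constants depend only on $d$.
\end{prop}

Part (a) gives $\gamma\ge1$ for every nondegenerate Gaussian law. It gives
$\gamma\ge1/5$ for the uniform law on $[0,1]$, with $p(x)=2\sin^2(\pi x)$,
$D=2$, $C_P=\pi^{-2}$ and $J=4\pi^2$. For the dummies of a qualitative
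factor, every function is affine and $\gamma=\infty$. By (b), any number of
independent blocks of these three types has $\gamma\ge1/5$. In all these
designs each point has law $\mu$, as in a random sample. Only the dependence
between the points has changed.

\subsection{Arbitrary Covariate Distributions}

For a general $\mu$ the parallelogram is useless, because $X_1+X_2$ may
determine the pair $\{X_1,X_2\}$. We instead connect $\mu$ to a Gaussian law
through the central limit theorem, and check linearity along the way.

Consider the linear model with $q\ge2$. Let $\Zs$ be the unit ball of a norm
$\|\cdot\|$, and write $|\cdot|$ for the Euclidean norm. The type 2 constant
$T\ge1$ is the smallest number such that
$\E\|\sum_i\epsilon_ix_i\|^2\le T^2\sum_i\|x_i\|^2$ for all finite families
of vectors and independent symmetric signs $\epsilon_i$. One has $T=1$ for
an ellipsoid and $T\le C\sqrt{\log q}$ for a box. By John's theorem we can
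choose coordinates in which $|x|/\sqrt q\le\|x\|\le|x|$. Extend any $f$
from $\Zs$ to $\R^q$ by
\begin{equation}\label{ext}
f(x)=\|x\|\,f(x/\|x\|)-(\|x\|-1)f(0),\qquad\|x\|>1 .
\end{equation}
This rule preserves affine functions.

Let $G\sim N(0,I_q/q)$ be independent of $Z$. Put $W_0=Z+G$ and
$W_k=(W_{k-1}-W_{k-1}^*)/\sqrt2$, where a star denotes an independent copy.
Then $W_k$ converges in law to $W_\infty\sim N(0,\Var Z+I_q/q)$. Define
\begin{align*}
\Delta_0f&=f(W_0)-f(Z)-f(G)+f(0),\\
\Delta_kf&=f(W_k)-f(0)-\{f(W_{k-1})-f(W_{k-1}^*)\}/\sqrt2,\qquad k\ge1,
\end{align*}
and let $\Delta_\infty$ be the parallelogram of the law of $W_\infty$. With
$L=\log_2q$, let $\Delta$ equal $\Delta_\infty$ with probability $1/2$, and
$\Delta_k$ with probability
\[
\pi_k=\frac{L}{2(L+k)(L+k+1)},\qquad k\ge0 .
\]
After substitution of (\ref{ext}), and padding with zero coefficients,
$\Delta$ is a contrast with $m=8$ points, all in $\Zs$.

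\begin{theor}\label{main}
There is a constant $C$ depending only on $(\alpha,c_0)$ such that, for
every distribution $\mu$ on $\Zs$, the test based on this contrast has power
at least $1-\alpha$ whenever Assumption \ref{dens} holds and
\[
d_1(Q)\ge C\,T\,\frac{\log q}{\sqrt n}.
\]
\end{theor}

About $\log q$ steps bring $W_k$ close to its limit. The point of the proof
is that the defects of the successive steps add up and are not amplified.

\section{Lower Bounds}

Consider the linear model. Let $\rho_n(\Zs,\mu)$ be the infimum of the
$\rho>0$ for which some design and some test of level $\alpha$ have power at
least $1-\alpha$ against every $F$ that satisfies Assumption \ref{dens} and
$d_1(Q)\ge\rho$. Since $d_1\le1$, we have $\rho_n\le1$. Here $c_0$ is fixed
and small enough that normal responses with unit variance satisfy Assumption
\ref{dens}.

\begin{theor}\label{lower}
There is $c>0$ depending only on $\alpha$ such that the following holds for
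every $q\ge2$.

(a) If $\Zs$ is the Euclidean unit ball, there is $\mu$ such that
$\rho_n(\Zs,\mu)\ge c\min\{1,\log q/\sqrt n\}$ for all $n$.

(b) If each $Z_i$ may also depend on the earlier responses, the bound in (a)
holds with $\sqrt n\log(en)$ in place of $\sqrt n$.

(c) There are a symmetric convex body $\Zs$ and a distribution $\mu$ on it
such that $\rho_n(\Zs,\mu)\ge c\min\{1,q^{1/4}/\sqrt n\}$ for all $n$.
\end{theor}

Theorems \ref{level}, \ref{main} and \ref{lower}(a) together identify the
price of the dimension.

\begin{cor}
If $\Zs$ is an ellipsoid in $\R^q$, then for all $n\ge1$ and $q\ge2$,
\[
c\min\Big\{1,\frac{\log q}{\sqrt n}\Big\}\le\sup_\mu\rho_n(\Zs,\mu)
\le C\min\Big\{1,\frac{\log q}{\sqrt n}\Big\},
\]
where $c$ and $C$ depend only on $(\alpha,c_0)$.
\end{cor}

The lower bounds use only homoscedastic normal errors. They therefore apply
to mean regression too, and on an ellipsoid our test loses only a constant
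factor by being valid for all error laws. The alternatives behind (a) and
(b) are continuous and additive. Part (c) shows that the shape of the region
cannot be ignored in Theorem \ref{main}. We have not determined the exact
order for sequential designs, nor for a box, where our upper bound is
$(\log q)^{3/2}/\sqrt n$. The constants in our proofs are not tuned for
practical use.

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Arora, V., Bhattacharyya, A., Fleming, N., Kelman, E. and Yoshida, Y.
(2023). Low degree testing over the reals. \emph{Proc. SODA}.
arXiv:2204.08404.
\item Arora, V., Kelman, E. and Meir, U. (2024). On optimal testing of
linearity. arXiv:2411.14431.
\item Bischoff, W. and Miller, F. (2006). Optimal designs which are
efficient for lack of fit tests. \emph{Ann. Statist.} 34.
\item Blum, M., Luby, M. and Rubinfeld, R. (1993). Self-testing/correcting
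with applications to numerical problems. \emph{J. Comput. System Sci.} 47.
\item Brudnyi, Y. A. and Kalton, N. J. (2000). Polynomial approximation on
convex subsets of $\R^n$. \emph{Constr. Approx.} 16.
\item Conde-Amboage, M., S\'anchez-Sellero, C. and Gonz\'alez-Manteiga, W.
(2015). A lack-of-fit test for quantile regression models with
high-dimensional covariates. \emph{Comput. Statist. Data Anal.} 88.
\item Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing
properties of discrete distributions. \emph{Proc. FOCS}.
\item Dong, C., Li, G. and Feng, X. (2019). Lack-of-fit tests for quantile
regression models. \emph{J. R. Stat. Soc. B} 81.
\item Enflo, P., Lindenstrauss, J. and Pisier, G. (1975). On the ``three
space problem''. \emph{Math. Scand.} 36.
\item Fleming, N. and Yoshida, Y. (2020). Distribution-free testing of
linear functions on $\R^n$. \emph{Proc. ITCS}.
\item Guerre, E. and Lavergne, P. (2002). Optimal minimax rates for
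nonparametric specification testing in regression models.
\emph{Econometric Theory} 18.
\item He, X. and Zhu, L.-X. (2003). A lack-of-fit test for quantile
regression. \emph{J. Amer. Statist. Assoc.} 98.
\item Horowitz, J. L. and Spokoiny, V. G. (2002). An adaptive, rate-optimal
test of linearity for median regression models. \emph{J. Amer. Statist.
Assoc.} 97.
\item Ingster, Y. I. and Sapatinas, T. (2009). Minimax goodness-of-fit
testing in multivariate nonparametric regression. \emph{Math. Methods
Statist.} 18.
\item Johnson, O. and Barron, A. (2004). Fisher information inequalities and
the central limit theorem. \emph{Probab. Theory Related Fields} 129.
\item Kalton, N. J. and Peck, N. T. (1979). Twisted sums of sequence spaces
and the three space problem. \emph{Trans. Amer. Math. Soc.} 255.
\item Kashin, B. S. (1977). Diameters of some finite-dimensional sets and
classes of smooth functions. \emph{Math. USSR Izv.} 11.
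\item Koenker, R. and Bassett, G. (1978). Regression quantiles.
\emph{Econometrica} 46.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach
Spaces}. Springer.
\item Maistre, S., Lavergne, P. and Patilea, V. (2014). Powerful
nonparametric checks for quantile regression. arXiv:1404.0216.
\item O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge
University Press.
\item Stam, A. J. (1959). Some inequalities satisfied by the quantities of
information of Fisher and Shannon. \emph{Inform. and Control} 2.
\item Wiens, D. P. (1991). Designs for approximately linear regression: two
optimality properties of uniform designs. \emph{Statist. Probab. Lett.} 12.
\end{list}
\normalsize

\section{Proofs}

The letters $c$ and $C$ stand for positive constants whose values vary. They
never depend on $n$, $q$, $\mu$ or $F$, except through the parameters listed
in the statement being proved.

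\subsection{Proofs of Theorems \ref{level} and \ref{free}}

Under $H_0$ and given the design, Hoeffding's inequality shows that an
interval $I_l$ at scale $i$ misses $g(X_l)$ with probability at most
$2\exp(-2k_ib_i^2)=\alpha4^{-i}/m$. If no interval misses, the test accepts,
because $\Delta g=0$. The rejection probability is thus at most
$\sum_{i\ge1}2^i\alpha4^{-i}=\alpha$. This proves Theorem \ref{level}.
Theorem \ref{free} follows from Lemma \ref{key} and the next lemma, with
$A=m$.

\begin{lem}\label{engine}
Let $\Delta$ be any contrast, $A=\sum_l|c_l|$ and $1\le r<2$. If Assumption
\ref{dens} holds and the test rejects with probability less than $1-\alpha$,
then $[\Delta Q/A]_r\le C/\sqrt n$, where $C$ depends only on
$(\alpha,c_0,r,m)$.
\end{lem}

\begin{proof}
Let $V=\min(|\Delta Q|/A,1)$ and $a_i=C_1(i^32^i/n)^{1/2}$. Take $C_1$ so
large that $a_i<1$ implies $k_i\ge1$ and $c_0a_i\ge2b_i$. Consider a copy at
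such a scale, and condition on its points and coefficients. By Assumption
\ref{dens} and Hoeffding's inequality, with probability at least
$1-\alpha4^{-i}\ge1/2$,
\[
\widehat F_l(Q(X_l)+a_i)>\tau+b_i\quad\text{and}\quad
\widehat F_l(Q(X_l)-a_i)<\tau-b_i\quad\text{for all }l .
\]
Then each $I_l$ lies within $a_i$ of $Q(X_l)$, and the copy causes rejection
if $V>a_i$. The copies are independent, and $\Pb(V>a_i)=0$ when $a_i\ge1$.
Hence $\alpha<\exp\{-\frac12\sum_i2^i\,\Pb(V>a_i)\}$, and
\[
\E V^r\le a_1^r+\sum_{i\ge1}a_{i+1}^r\Pb(V>a_i)
\le a_1^r+2\log(1/\alpha)\sup_i2^{-i}a_{i+1}^r\le Cn^{-r/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{examples}}

(a) We adapt Proposition 2.1 of Johnson and Barron (2004). Let $f$ be
bounded, and let $w(X_1+X_2)$ be a bounded version of
$\E[f(X_1)+f(X_2)\mid X_1+X_2]$. Put $R(x,v)=f(x)+f(v)-w(x+v)$. For
$V\sim\nu$ independent of $Z$,
\[
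\E(\Delta f)^2=2\,\E R^2(X_1,X_2)\ge(2/D)\,\E R^2(Z,V).
\]
Let $\sigma=\nabla p/p$, which has mean zero under $\nu$. The function
$\bar w(x)=\E w(x+V)$ is $C^1$ and Lipschitz, and
\[
\nabla\bar w(x)=-\E[w(x+V)\sigma(V)]=b+\E[R(x,V)\sigma(V)],
\qquad b=-\E[f(V)\sigma(V)].
\]
By Cauchy--Schwarz in each direction,
$|\nabla\bar w(x)-b|^2\le J\Var R(x,V)$. Also
$f(x)=\bar w(x)+\E R(x,V)-\E f(V)$. Writing $R=R(Z,V)$, the standard
deviation of $f(Z)-b'Z$ is therefore at most
\[
\{C_PJ\,\E\Var(R\mid Z)\}^{1/2}+\|\E(R\mid Z)\|_2
\le(1+C_PJ)^{1/2}\|R\|_2 .
\]
So $\inf_{g\in\Gs}\|f-g\|_2^2\le\frac12D(1+C_PJ)\E(\Delta f)^2$. This extends
to $L_2(\mu)$ by density.

(b) Define $\mathcal Kf(x)=\E[\E\{f(X_1)\mid X_1+X_2\}\mid X_1=x]$. This
operator is self-adjoint and positive on $L_2(\mu)$, and for centered $f$,
\[
\E(\Delta f)^2=4\|f\|_2^2-8\langle f,\mathcal Kf\rangle .
\]
The operator $\mathcal K_j$ of $\mu_j$ equals $1$ on constants and $1/2$ on
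centered affine functions. The orthogonal complement of these two spaces is
invariant, and if it is nonzero the norm there is $1/2-\gamma(\mu_j)/8$. For
the product measure, $\mathcal K=\bigotimes_j\mathcal K_j$. The orthogonal
complement of the affine functions is a sum of tensor products of the above
subspaces. Each has either a factor of the third kind or two factors of the
second kind. The norm of $\mathcal K$ there is thus at most
$\max\{1/4,\,1/2-\min_j\gamma(\mu_j)/8\}$.

(c) Let $h=d+1$. We define points $X_\omega$, $\omega\in\{0,1\}^h$,
independently across coordinates. A normal coordinate is
$h^{-1/2}\sum_{k\le h}N_{k,\omega_k}$, with independent standard normal
$N_{k,0},N_{k,1}$. A binary coordinate is $\epsilon_{\omega_k}$, with
independent symmetric signs $\epsilon_0,\epsilon_1$ and an independent index
$k$ uniform on $\{1,\dots,h\}$. Then $X_\omega$ has law $\mu$ and is affine
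in $\omega$. Hence $\Delta f=\sum_\omega(-1)^{\sum_k\omega_k}f(X_\omega)$ is
a contrast satisfying (R1).

Two points whose indices differ in $l$ places form a standard
$\varrho$-correlated pair with $\varrho=1-l/h$. For such a pair, the
Bonami--Nelson inequality states that
$\E[f(X_\omega)f(X_{\omega'})]\le\|f\|_{1+\varrho}^2$ (O'Donnell, 2014,
Chapters 10 and 11). This gives (R3) with $s=2-2/h$. If $f_k$ is the
component of degree $k$ in the Hermite--Walsh expansion of $f$,
\[
\E(\Delta f)^2=2^h\sum_k\|f_k\|_2^2\sum_{l=0}^h(-1)^l\binom hl(1-l/h)^k .
\]
The inner sum is the probability that $k$ uniform draws from $h$ values show
all of them. It is at least $h!/h^h$ for $k\ge h$, which gives (R2).
\qed

\subsection{Proof of Theorem \ref{main}}

We need a measure of spread that does not decrease under normalized sums and
is insensitive to rare large perturbations. The variance has only the first
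property. We use a constrained form of the error in estimating a Gaussian
noise. Fix $B\ge1$, and let $\mathcal C$ be the set of nondecreasing
1-Lipschitz functions $\psi:\R\to[-B,B]$. With $N$ standard normal and
independent of everything else, put
\[
M(U)=\min_{\psi\in\mathcal C}\E\{N-\psi(U+N)\}^2,\qquad
\varepsilon_B=\E(|N|-B)_+^2 .
\]
The minimum is attained, by the Arzel\`a--Ascoli theorem. It is at most one,
and it does not change if a constant is added to $U$.

\begin{lem}\label{spread}
Let $U^*$ be an independent copy of $U$. Let $D$ be any random variable, and
$\bar D=\min(|D|,2B)$.
\begin{itemize}
\item[(i)] $M(U)\le M(U+V)$ if $V$ is independent of $U$.
\item[(ii)] $M(U)\le M((U-U^*)/\sqrt2)+\varepsilon_B$.
\item[(iii)] $M(U+D)\le M(U)+4M(U)^{1/6}\|\bar D\|_{3/2}+\E\bar D^2$.
\item[(iv)] $M(D)\le2\varepsilon_B+2\,\E\bar D^2$.
\item[(v)] $\Pb(|U-U^*|\ge1)\le16M(U)$.
\end{itemize}
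\end{lem}

\begin{proof}
(i) Replace $\psi$ by $x\mapsto\E\psi(x+V)$ and use Jensen's inequality.

(ii) This is the projection argument behind Stam's inequality. Let
$S_i=U_i+N_i$, $i=1,2$, be independent copies of $U+N$. Let $\psi$ be
optimal for $(U_1-U_2)/\sqrt2$, and put
\[
R=(N_1-N_2)/\sqrt2-\psi((S_1-S_2)/\sqrt2).
\]
Then $\sqrt2\,\E(R\mid U_i,N_i)=\pm\{N_i-\psi_i(S_i)\}$, where
\[
\psi_1(x)=\sqrt2\,\E\psi((x-S_2)/\sqrt2),\qquad
\psi_2(x)=-\sqrt2\,\E\psi((S_1-x)/\sqrt2)
\]
are nondecreasing and 1-Lipschitz. By independence, the variances of the two
conditional expectations add up to at most $\E R^2$. Hence
$\Var\{N_i-\psi_i(S_i)\}\le\E R^2$ for some $i$. Center $\psi_i$ and then
clip it at $\pm B$. The result belongs to $\mathcal C$, and clipping
increases the squared error by at most $(|N_i|-B)_+^2$.

(iii) Let $\psi$ be optimal for $U$, $\Psi=\psi(U+N)$ and $R=N-\Psi$. For
small $t>0$ the function $\psi-t\psi^3$ belongs to $\mathcal C$. Optimality
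gives $\E(R\Psi^3)\ge0$, and so $\|\Psi\|_4\le\|N\|_4$ by H\"older's
inequality. Thus $\|R\|_4\le2\cdot3^{1/4}$ and
\[
\|R\|_3\le\|R\|_2^{1/3}\|R\|_4^{2/3}\le2M(U)^{1/6}.
\]
Using the same $\psi$ for $U+D$ gives $M(U+D)\le\E(|R|+\bar D)^2$. Expand
the square and apply H\"older's inequality.

(iv) If $\psi$ is the identity clipped at $\pm B$, then
$|N-\psi(D+N)|\le(|N|-B)_++\bar D$.

(v) Let $\psi$ be optimal and $h(u)=\E\{N-\psi(u+N)\}^2$, so that
$\E h(U)=M(U)$. If $v\ge u+1$, monotonicity gives
$\E\psi(u+1+N)\le\E\psi(v+N)\le\sqrt{h(v)}$. A Gaussian change of measure
gives
\[
1-\E\psi(u+1+N)=\E[\{N-\psi(u+N)\}\exp(N-1/2)]\le\sqrt{e\,h(u)}.
\]
Adding the two bounds, $\max\{h(u),h(v)\}\ge(1+\sqrt e)^{-2}>1/8$. Markov's
inequality concludes.
\end{proof}

Suppose now that the test rejects with probability less than $1-\alpha$. Let
$f=Q/T$, extended by (\ref{ext}). Since $d_1(Q)\le Td_1(f)$, it suffices to
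prove that $d_1(f)\le CL/\sqrt n$.

\emph{Step 1: the laws of the $W_k$.} For $k\ge1$, $W_k$ has the law of
\[
2^{-k/2}\sum_{i\le2^{k-1}}\epsilon_i(Z_i-Z_i^*)+G,
\]
where the $Z_i,Z_i^*$ are draws from $\mu$, the $\epsilon_i$ are symmetric
signs, and all variables are independent. Kahane's inequality states that
the $L_p$ norm of a Rademacher sum in any normed space is at most $C_p$
times its $L_2$ norm (Ledoux and Talagrand, 1991, Chapter 4). With the
definition of $T$ and $\|G\|\le|G|$, it gives $\E\|W_k\|^p\le C_pT^p$ for
all finite $p\ge1$ and $k$, and for $k=\infty$ by passing to the limit. The
coefficients in (\ref{ext}) have absolute sum at most $2\|x\|$. Hence
$A=\sum_l|c_l|$ satisfies
\begin{equation}\label{weight}
\|A\|_p\le C_pT\qquad\text{for every finite }p\ge1 .
\end{equation}
Next, for measurable $|h|\le1$, the function $x\mapsto\E h(x+G)$ has third
derivatives at most $Cq^{3/2}$ in every unit direction. Each of the
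$2^{k-1}$ summands above is centered and has Euclidean norm at most
$2\sqrt q\,2^{-k/2}$. Replace them one at a time by Gaussian vectors with
the same covariance, as in Lindeberg's method. Taylor's formula gives, in
total variation,
\begin{equation}\label{tv}
\mathrm{TV}(W_k,W_\infty)\le Cq^32^{-k/2}.
\end{equation}

\emph{Step 2: the Gaussian end of the chain.} We have
$\min(|\Delta f|,1)\le\max(A/T,1)\min(|\Delta Q|/A,1)$. Lemma \ref{engine}
with $r=15/8$, H\"older's inequality and (\ref{weight}) give
$[\Delta f]_{7/4}\le C/\sqrt n$. The same bound follows for
$\Delta_\infty f$. By Proposition \ref{examples}(a), Lemma \ref{key} applies
to the law of $W_\infty$ with $(m,\gamma,s)=(4,1,1)$. So there is an affine
$g$ such that $u=f-g$ satisfies
\begin{equation}\label{start}
[\Delta u]_{7/4}+[u(W_\infty)]_{7/4}\le C/\sqrt n .
\end{equation}

\emph{Step 3: fixing a scale.} Let $j\ge0$ be an integer such that
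$a_j=2^jL/\sqrt n\le1$. The constants below do not depend on $j$. Put
$y=2^jL\ge1$ and $B=y^{1/8}$, and write $\widetilde V=\min(|V|/a_j,2B)$. Then
$\varepsilon_B\le B^{-12}\E N^{14}\le Cy^{-3/2}$. Moreover,
\begin{equation}\label{scale}
[V]_{7/4}\le C/\sqrt n\quad\Longrightarrow\quad
\E\widetilde V^{3/2}+\E\widetilde V^2\le Cy^{-3/2}.
\end{equation}
Indeed, on $\{|V|\le a_j\}$ both powers are at most
$\{\min(|V|,1)/a_j\}^{3/2}$. The complementary event has probability at most
$Cy^{-7/4}$, and there both are at most $4y^{1/4}$.

Let $K=\lceil6L+4\log_2y\rceil\le CL(1+j)$. Then
$\pi_k\ge c/\{L(1+j)^2\}$ for $k\le K$. With
$D_k=\widetilde{\Delta_ku}$, (\ref{start}) and (\ref{scale}) yield
\begin{equation}\label{sum1}
\sum_{k=0}^K\big(\E D_k^{3/2}+\E D_k^2+\varepsilon_B\big)
\le CL(1+j)^2y^{-3/2}\le C(1+j)^22^{-3j/2}.
\end{equation}
By H\"older's inequality and the first of these bounds,
\begin{equation}\label{sum2}
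\sum_{k=0}^K\|D_k\|_{3/2}\le(K+1)^{1/3}\{CL(1+j)^2y^{-3/2}\}^{2/3}
\le C(1+j)^{5/3}2^{-j}.
\end{equation}

\emph{Step 4: going back along the chain.} Put $M_k=M(u(W_k)/a_j)$ for
$k\ge0$, and $M_{-1}=M(u(Z)/a_j)$. By (\ref{tv}),
$\mathrm{TV}(W_K,W_\infty)\le Cy^{-2}$. Lemma \ref{spread}(iv),
(\ref{start}) and (\ref{scale}) then give
\[
M_K\le Cy^{-3/2}+CB^2y^{-2}\le C2^{-3j/2}.
\]
By definition of the contrasts,
\begin{align*}
\{u(W_{k-1})-u(W_{k-1}^*)\}/\sqrt2&=u(W_k)-u(0)-\Delta_ku,\qquad k\ge1,\\
u(Z)+u(G)&=u(W_0)+u(0)-\Delta_0u .
\end{align*}
Parts (i) to (iii) of Lemma \ref{spread} show that, for $0\le k\le K$,
\[
M_{k-1}\le M_k+4M_k^{1/6}\|D_k\|_{3/2}+\E D_k^2+\varepsilon_B .
\]
Let $\overline M=\max_{-1\le k\le K}M_k$. Summing these inequalities and
using (\ref{sum1}) and (\ref{sum2}),
\[
\overline M\le C\,\overline M^{1/6}(1+j)^{5/3}2^{-j}+C(1+j)^22^{-3j/2}.
\]
Therefore $\overline M\le C(1+j)^22^{-6j/5}$. By Lemma \ref{spread}(v),
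\[
\Pb(|u(Z)-u(Z^*)|\ge a_j)\le C(1+j)^22^{-6j/5}.
\]
The function $u$ is the same for all $j$. Summing over the scales,
\[
[u(Z)-u(Z^*)]_1\le a_0+\sum_{j:\,a_j\le1}2a_j\,C(1+j)^22^{-6j/5}
\le CL/\sqrt n .
\]
So $[u(Z)-u(z^*)]_1\le CL/\sqrt n$ for some fixed $z^*$. As $g+u(z^*)$ is
affine, the proof is complete. \qed

\subsection{Proof of Theorem \ref{lower}}

The errors $\varepsilon_i$ will be normal with unit variance and $\tau$-th
quantile zero. Put $\eta=(1-2\alpha)/4$. We use repeatedly that
$d_1(\lambda f)\ge\lambda d_1(f)$ for $0<\lambda\le1$.

Let first $\mu$ be uniform on $\{-z,0,z\}$ for some $z\ne0$, and let $f$ be
the indicator of $\{0\}$. Then $d_1(f)$ is a positive absolute constant. For
any design, sequential or not, the Kullback--Leibler divergence between the
data under $Q=0$ and under $Q=\lambda f$ is at most $n\lambda^2/2$.
Pinsker's inequality gives $\rho_n\ge c/\sqrt n$. We may therefore assume
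that $q$ exceeds a constant depending on $\alpha$.

For a matrix $H$, let $\|H\|_{S_4}=\{\operatorname{tr}(HH')^2\}^{1/4}$ be its
Schatten 4-norm. Given a measurable map $\Omega:\Zs\to\R^p$ and points
$z_1,\dots,z_n$, let $\bZ$ and $\bO$ be the matrices with rows $z_j'$ and
$\Omega(z_j)'$. Let $\Pi$ be the projection of $\R^n$ on the orthogonal
complement of the columns of $\bZ$. Let $\xi\sim N(0,I_p)$.

\begin{lem}\label{gauss}
Suppose that $\|\Pi\bO\|_{S_4}\le\kappa$ for all $z_1,\dots,z_n\in\Zs$, and
that $d_1(\xi'\Omega)\ge c_1$ with probability at least $1-\eta$. Then
$\rho_n(\Zs,\mu)\ge c_1\min\{1,\sqrt\eta/\kappa\}$.
\end{lem}

\begin{proof}
Let $\lambda=\min\{1,\sqrt\eta/\kappa\}$, and draw $\beta\sim N(0,vI_q)$
independently of $\xi$. Compare the mixture $Y_i=\beta'Z_i+\varepsilon_i$ of
null models with the mixture
$Y_i=\beta'Z_i+\lambda\xi'\Omega(Z_i)+\varepsilon_i$. Given the design, they
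are normal with the same mean and with covariances $S=I_n+v\bZ\bZ'$ and
$S+\lambda^2\bO\bO'$. Since $x-\log(1+x)\le x^2/2$ for $x\ge0$, the
divergence of the second from the first is at most
$\lambda^4\|S^{-1/2}\bO\|_{S_4}^4/4$. As $v\to\infty$, $S^{-1/2}\to\Pi$. By
Pinsker's inequality and Fatou's lemma, the upper limit of the total
variation distance between the two mixtures is at most
$\lambda^2\kappa^2\le\eta$. A test of level $\alpha$ with power $1-\alpha$
at distance $c_1\lambda$ would make this distance at least
$1-2\alpha-\eta=3\eta$.
\end{proof}

\emph{Proof of (a).} Let $\mu$ put half its mass uniformly on the signed
basis vectors $\pm e_i$, and half uniformly on $\{\pm q^{-1/2}\}^q$. Take
$p=q$ and
\[
\Omega_i(z)=z_i\log(1/z_i^2)/\log q,\qquad 1\le i\le q,
\]
with value zero if $z_i=0$. Then $\xi'\Omega(z)$ equals $0$ on the first half
of the support and $\xi'z$ on the second.

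For large $q$, with probability at least $1-\eta$, at least $3q/4$ of the
$|\xi_i|$ exceed $1/4$. Consider such a $\xi$ and any $g(z)=a+b'z$. If at
least $q/2$ of the $|b_i|$ exceed $1/8$, then $|g-\xi'\Omega|\ge1/8$ on a set
of signed basis vectors of mass at least $1/8$. Otherwise
$|b_i-\xi_i|\ge1/8$ for at least $q/4$ indices. On the second half of the
support, $g-\xi'\Omega$ is then a constant plus a Rademacher sum. Its second
moment is at least $1/256$, and its fourth moment is at most three times the
square of the second. By the Paley--Zygmund inequality, its square is at
least $1/512$ with probability at least $1/12$. So $d_1(\xi'\Omega)\ge c_1$
for an absolute constant $c_1>0$.

Now fix points $z_j=(z_{ji})_{i\le q}$ in the ball. Put
$\sigma_i^2=n^{-1}\sum_jz_{ji}^2$, so that $\sum_i\sigma_i^2\le1$, and
discard the zero columns. Since $\Pi\bZ=0$, we have $\Pi\bO=2\Pi R/\log q$,
where
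\[
R_{ji}=z_{ji}\log(\sigma_i/|z_{ji}|),\qquad
|R_{ji}|\le\sigma_i+2P_{ji},\qquad P_{ji}=|z_{ji}|^{3/2}\sigma_i^{-1/2}.
\]
The expansion
$\|H\|_{S_4}^4=\sum_{i,k,j,l}H_{ji}H_{jk}H_{li}H_{lk}$ shows that this norm
can only increase when the entries are replaced by upper bounds on their
absolute values. The rank one matrix with entries $\sigma_i$ has norm at
most $\sqrt n$. The product $P_{ji}P_{jk}P_{li}P_{lk}$ is the geometric mean
of $z_{ji}^2z_{li}^2z_{jk}^2/\sigma_i^2$ and the three terms obtained by
exchanging $j$ with $l$, $i$ with $k$, or both. Hence
\[
\|P\|_{S_4}^4\le\sum_{i,j}z_{ji}^2\,
\Big(\sum_l\frac{z_{li}^2}{\sigma_i^2}\Big)\Big(\sum_kz_{jk}^2\Big)\le n^2 .
\]
Thus $\|R\|_{S_4}\le3\sqrt n$, and Lemma \ref{gauss} applies with
$\kappa=6\sqrt n/\log q$.

\medskip
\emph{Proof of (b).} Keep $\mu$ and $\Omega$, but compare the two mixtures
over $\beta$ for a fixed $\xi$. Given the past and $Z_j$, the response $Y_j$
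is normal under both, with the same variance. The standardized differences
of the means are the entries of $\lambda H^{-1}\bO\xi$, where $S=HH'$ is the
Cholesky factorization. By the chain rule, the divergence of the null
mixture from the other one, averaged over $\xi$, equals
\[
\frac{\lambda^2}2\,\E_0\sum_{i\le q}\omega_i'S^{-1}\omega_i,\qquad
\omega_i'S^{-1}\omega_i=\min_b\{|\omega_i-\bZ b|^2+|b|^2/v\}.
\]
Here $\omega_i$ is the $i$-th column of $\bO$, and $\E_0$ refers to the null
mixture, which does not involve $\xi$. Put $s_i^2=q^{-1}+\sum_jz_{ji}^2$ and
choose $b=e_i\log(1/s_i^2)/\log q$, which is bounded uniformly over designs.
The numbers $p_j=z_{ji}^2/s_i^2$ have sum at most one. Separating those above
and below $(en)^{-2}$ gives
\[
|\omega_i-\bZ b|^2=\frac{s_i^2}{\log^2q}\sum_jp_j\log^2p_j
\le\frac{Cs_i^2\log^2(en)}{\log^2q}.
\]
As $\sum_is_i^2\le n+1$, the averaged divergence is at most
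$C\lambda^2n\log^2(en)/\log^2q$ for large $v$. Choose
$\lambda=\min\{1,c\log q/(\sqrt n\log(en))\}$. The averaged total variation
distance is then at most $\eta$, and we conclude as in Lemma \ref{gauss}.

\medskip
\emph{Proof of (c).} Let $p=100q$. By Kashin's (1977) theorem, there is a
$q\times p$ matrix $\mathbf X$ of rank $q$ such that
$|v|\le Cq^{-1/2}\sum_i|v_i|$ for all $v$ in its kernel, with $C$ absolute.
For large $q$ this forces its columns $x_1,\dots,x_p$ to be distinct. Let
$\mu$ be uniform on them, and let $\Zs$ be the image under $\mathbf X$ of the
unit ball of $\ell_1^p$. Put $\Omega(x_i)=e_i$. At any other $z$, let
$\Omega(z)$ be the preimage of $z$ in that ball with least Euclidean norm.

If $a$ is a unit vector in the range of $\Pi$, then
$\mathbf X\bO'a=\bZ'a=0$, and $\bO'a$ has $\ell_1$ norm at most $\sqrt n$. So
$\Pi\bO$ has operator norm at most $C\sqrt{n/q}$. Its Frobenius norm is at
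most $\sqrt n$, whence $\|\Pi\bO\|_{S_4}\le C\sqrt n\,q^{-1/4}$.

By Sauer's lemma, affine functions produce at most $(100e)^{q+1}$ patterns
$(\mathbb I\{g(x_i)\ge0\})_{i\le p}$. For a fixed pattern, each $\xi_i$ has
the opposite sign and satisfies $|\xi_i|\ge1/4$ with probability more than
$2/5$. By Hoeffding's inequality, this happens for fewer than $p/5$ indices
with probability at most $e^{-8q}$. A union bound shows that
$d_1(\xi'\Omega)\ge1/20$ with probability tending to one as $q\to\infty$.
Lemma \ref{gauss} completes the proof. \qed

\end{document}
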